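# Leslie Orders and Universal Stopping Integers for Discrete-time Linear System Peak Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how late a discrete-time linear system can reach its peak. The initial set is an arbitrary compact set, and the objective is an arbitrary ratio of linear forms whose denominator is positive along the orbits. For a matrix with eigenvalue 1, the number of dates to examine is exactly the least order of a Leslie population model whose characteristic polynomial annihilates the matrix. Our main result gives the asymptotics of this order. We suppose that 1 is a simple root of the minimal polynomial, that the $n$ other roots stay in a fixed compact subset of the open unit disk disjoint from $[0,1)$, and that they have a limit distribution. The order divided by $n$ then converges to the value of an extremal problem for logarithmic potentials. We solve this problem for spectra in the closed left half-plane and for spectra on two conjugate rays. For a repeated pair $\rho e^{\pm i\theta}$ with $0<\theta\le\pi/2$, the limit is $\frac{\pi}{2\theta}\,\frac{1+\rho^{\pi/\theta}}{1-\rho^{\pi/\theta}}$. Finally, we characterize the limit eigenvalue distributions of Leslie matrices with Perron root 1.

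## 1 Introduction

A peak computation problem asks for the maximum of $\varphi(T^k(x))$ over the dates $k\in\mathbb N$ and the initial states $x\in X^{\rm in}$. To solve it in finite time, one needs a *stopping integer*, a date after which the maximum is no longer reached. Adjé [1, 2] derives stopping integers from generalized $\mathcal{KL}$ bounds and Opt-Lyapunov functions. These integers depend on $\varphi$ and on $X^{\rm in}$.

The running example of [1] suggests that this dependence can sometimes be removed. The example is the ratio of juveniles to adults in an unstable Leslie model with two age classes. A direct computation in [1] places the peak at date 0 or 1, whatever the box of initial populations. This leads to the question studied here. Which linear systems have one horizon valid for all initial sets and all ratio objectives, and how long is the best such horizon?

Several works touch on this question. Peaks of stable linear recurrences are estimated in [12]. Ossareh and Kolmanovsky [11] bound the closely related admissibility index by expanding a power of the matrix in lower powers. Their bound depends in general on the asymmetry of the constraints, and they note that this dependence disappears when the expansion has nonnegative coefficients.

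The existence of such expansions was settled by Roitman and Rubinstein [13] (see the correction [3]) and by Handelman [6]. Much less is known about their least length. Taghavian and Sjölund [14] compute it by linear programming, as the least dimension of a positive realization in Markov form. Their a priori bound requires the arguments of the eigenvalues to be rational multiples of $\pi$ satisfying a non-divisibility condition, and it is the product of the denominators. Least degrees for the simpler problem of multiples with nonnegative coefficients are studied in [9]. We are not aware of any earlier asymptotically sharp estimate of the least length for prescribed spectra of growing size.

We borrow from the theory of polynomials with positive coefficients, which goes back to Poincaré and Obrechkoff [10]. Bergweiler and Eremenko [4] characterized the limit zero distributions of these polynomials. Our Lemmas 1 and 3 adapt two steps of their proof. Their construction only approximates a zero distribution, whereas we must keep $n$ prescribed zeros exactly. For this we use Hörmander's $\bar\partial$ estimate [7], in the manner of the peak sections of complex geometry. Section 5 adapts the test function argument and the sector construction of Eremenko and Fryntov [5].

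The contributions are the following.

- We identify the best horizon with a *Leslie order* (Theorem 1). This step is elementary.
- For spectra in a fixed compact subset of $\mathbb D\setminus[0,1)$, we prove a limit law for this order and for the latest peak date (Theorem 2). This is the main result.
- We compute the limit in two families, which gives the sharp worst-case constant for every such symmetric compact set (Theorem 4, Corollary 1). We also describe all limit spectra of Leslie matrices with Perron root 1 (Corollary 2).

Section 2 states the problem and Section 3 gives an example. Section 4 proves the limit law, and Section 5 computes the limit. Section 6 collects the results.

**Notations.** $\mathbb D$ is the open unit disk, $\Omega=\mathbb D\setminus[0,1)$ and $\mathbb C^*=\mathbb C\setminus\{0\}$. "Symmetric" means invariant under complex conjugation. A compactly supported positive measure $\sigma$ has mass $\|\sigma\|$ and potential $U^\sigma(z)=\int\log|z-w|\,d\sigma(w)$. The minimal polynomial of a matrix $A$ is $f_A$.

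## 2 Problem Statement

### 2.1 Ratio problems

Let $A$ be a real $d\times d$ matrix. A *ratio problem* for $A$ consists of a nonempty compact set $X^{\rm in}\subset\mathbb R^d$ and an objective $\varphi(x)=p^\intercal x/q^\intercal x$, such that $q^\intercal A^kx>0$ for all $k\in\mathbb N$ and $x\in X^{\rm in}$. With the notation of [1], put
$$\nu_k=\max_{x\in X^{\rm in}}\varphi(A^kx),\qquad \nu_{\rm opt}=\sup_k\nu_k,\qquad {\rm R}^s_\nu=\{k:\nu_k>\limsup_j\nu_j\}.$$
If ${\rm R}^s_\nu\ne\emptyset$, then $\nu$ has a greatest maximizer $\mathbf K^s_\nu$, which is the smallest stopping integer. We study two quantities:

- the *horizon* $\tau(A)$, the least $K$ such that $\nu_{\rm opt}=\max_{k\le K}\nu_k$ for every ratio problem ($+\infty$ if there is none);
- the *latest peak date* $\mathbf K(A)$, the supremum of $\mathbf K^s_\nu$ over the ratio problems with ${\rm R}^s_\nu\neq\emptyset$.

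Multiplying $A$ by a positive number changes neither. We therefore scale a positive eigenvalue to 1, and no stability assumption is involved.

### 2.2 The Leslie order

**Definition 1.** A *Leslie polynomial* is a polynomial $z^N-\sum_{j<N}c_jz^j$ with $N\ge1$ and all $c_j\ge0$. The *Leslie order* $\ell(f)$ of a real polynomial $f$ is the least degree of a Leslie polynomial divisible by $f$ ($+\infty$ if there is none).

Leslie polynomials are exactly the characteristic polynomials of Leslie matrices with nonnegative fertilities and positive survival rates.

**Theorem 1.** *If 1 is an eigenvalue of $A$, then $\tau(A)=\ell(f_A)-1$.*

*Proof.* Suppose that $A^N=\sum_{j<N}c_jA^j$ with $c_j\ge0$. Then
$$\varphi(A^{k+N}x)=\sum_{j<N}\frac{c_j\,q^\intercal A^{k+j}x}{q^\intercal A^{k+N}x}\,\varphi(A^{k+j}x)$$
is a convex combination. Hence $\nu_{k+N}\le\max_{j<N}\nu_{k+j}$ for all $k$, and $\tau(A)\le N-1$.

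Now let $1\le N<\ell(f_A)$. In $\mathbb R[z]/(f_A)$, the class of $z^N$ lies outside the closed convex cone generated by $1,\dots,z^{N-1}$. So some linear form $\Lambda$ on this space satisfies $\Lambda(z^j)\le0$ for $j<N$ and $\Lambda(z^N)>0$. Choose $x$ such that $g(A)x=0$ only when $f_A$ divides $g$. The map $g\mapsto g(A)x$ embeds $\mathbb R[z]/(f_A)$ in $\mathbb R^d$. Extend the forms $\Lambda$ and $g\mapsto g(1)$ to forms $p^\intercal$ and $q^\intercal$ on $\mathbb R^d$. For $X^{\rm in}=\{x\}$ we obtain
$$q^\intercal A^kx=1\ \ (k\in\mathbb N),\qquad \max_{j<N}\nu_j\le0<\nu_N. \tag{1}$$
Thus $\tau(A)\ge N$. ∎

**Remark 1.** Let $T(x)=Bx+b$ with $B$ stable. A Leslie multiple of $(z-1)f_B$ of degree $N$ expresses $T^{k+N}(x)$ as a convex combination of the $N$ preceding states. So $\ell((z-1)f_B)-1$ is a horizon for $T$, for all quasiconvex objectives and all initial sets. The separation argument above shows that it cannot be shortened, even for linear objectives.

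### 2.3 The problem

By Descartes' rule of signs, a second positive root of $f_A$ makes the horizon infinite. This explains the role of $\Omega$ below.

**Assumption 1.** $E$ is a compact subset of $\Omega$. For $n$ in an infinite set of integers, $A_n$ is a real matrix with minimal polynomial $(z-1)\chi_n(z)$, where $\chi_n$ has degree $n$ and all its zeros in $E$. The measures $\mu_n=\frac1n\sum_{\chi_n(\lambda)=0}\delta_\lambda$, counted with multiplicity, converge weakly to $\mu$.

The matrices $A_n$ need not be nonnegative or diagonalizable.

**Problem 1.** Under Assumption 1, find the growth of $\tau(A_n)$ and $\mathbf K(A_n)$.

## 3 A running example from stage-structured populations

A Leslie matrix with $d$ classes is annihilated by its own characteristic polynomial, so its horizon is at most $d-1$. For $d=2$, this is the observation made in [1].

The situation changes when individuals may remain in their class. Consider
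$$A=\frac12\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix},\qquad f_A=z^3-\tfrac32z^2+\tfrac34z-\tfrac14 .$$
The eigenvalues are $1$ and $\frac12e^{\pm i\pi/3}$, and $f_A$ is not a Leslie polynomial. For $(z+t)f_A$ to be one, we would need both $t\ge\frac12$ and $t\le\frac13$. On the other hand,
$$(z^2+\tfrac34z+\tfrac14)f_A=z^5-\tfrac34z^4-\tfrac18z^3-\tfrac1{16}z^2-\tfrac1{16}.$$
Hence $\tau(A)=4$. In Section 5 we give this pair of eigenvalues a large multiplicity.

## 4 A Limit Law for the Latest Peak

### 4.1 Admissible measures

**Definition 2.** A finite symmetric positive measure $\sigma$ on $\overline{\mathbb D}$ is *admissible* if

- (A1) $U^\sigma(z)=\|\sigma\|\log|z|$ for $|z|>1$;
- (A2) $U^\sigma(z)\le U^\sigma(|z|)$ for all $z\in\mathbb C$.

For a finite symmetric positive measure $\mu$ with compact support in $\Omega$, we set
$$\kappa(\mu)=\inf\{\|\sigma\|:\ \sigma\text{ admissible},\ \sigma\ge\mu\}.$$

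Theorem 4, whose proof does not use Theorem 2, shows that $\kappa(\mu)$ is finite.

**Theorem 2 (Limit law).** *Under Assumption 1,*
$$\lim_n\frac{\ell(f_{A_n})}n=\lim_n\frac{\tau(A_n)}n=\lim_n\frac{\mathbf K(A_n)}n=\kappa(\mu).$$

We use two standard facts (see [8, Section 3.2]).

- (P1) Let positive measures $\sigma_i$, carried by a fixed compact set, converge weakly to $\sigma$. Then $U^{\sigma_i}\to U^\sigma$ in $L^1_{\rm loc}$, and locally uniformly with all derivatives off that set. Moreover, $\limsup_i\max_K(U^{\sigma_i}-f)\le\max_K(U^\sigma-f)$ for $K$ compact and $f$ continuous on $K$.
- (P2) A subharmonic function on $\mathbb C$ equal to $\kappa\log|z|$ for $|z|>1$ is the potential of its Riesz measure, and this measure has mass $\kappa$.

The lower bound in Theorem 2 comes from the next lemma.

**Lemma 1.** *Let $P_i$ be Leslie polynomials of degrees $N_i$ with $P_i(1)=0$. Suppose that $n_i\to\infty$ and $N_i/n_i\to\kappa<\infty$. Then every weak limit $\sigma$ of the zero counting measures of $P_i$ divided by $n_i$ is admissible and has mass $\kappa$.*

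*Proof.* Since $\sum c_j=1$, the zeros of $P_i$ lie in $\overline{\mathbb D}$, so $\|\sigma\|=\kappa$. The quotient
$$Q_i=\frac{P_i}{z-1}=\sum_{j<N_i}(c_0+\dots+c_j)z^j$$
is monic with coefficients in $[0,1]$. Along the subsequence, $u_i=n_i^{-1}\log|Q_i|$ tends to $U^\sigma$ in the sense of (P1).

For $|z|>1$ we have $|Q_i(z)|\le N_i|z|^{N_i}$, so $U^\sigma-\kappa\log|z|\le0$. This difference is harmonic on $\{|z|>1\}\cup\{\infty\}$ and vanishes at $\infty$. The maximum principle gives (A1).

The functions $x\mapsto u_i(e^x)$ are convex, have slopes in $[0,N_i/n_i]$, and tend to 0 at $x=0$. A subsequence converges locally uniformly to a continuous function $m$. From $u_i(z)\le u_i(|z|)$ we get $U^\sigma(z)\le m(\log|z|)$ almost everywhere, hence on all of $\mathbb C^*$ by the sub-mean inequality. Also $m(x)\le U^\sigma(e^x)$ by (P1). This proves (A2). ∎

### 4.2 Settling of nonnegative solutions

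In this subsection, Assumption 1 holds. A *solution* is a real sequence $(s_j)_{j\in\mathbb Z}$ satisfying the recurrence with characteristic polynomial $(z-1)\chi_n$. Since $\chi_n(0)\ne0$, a sequence satisfying this recurrence on $\mathbb N$ extends uniquely to a solution.

A solution has a limit $s_\infty$ at $+\infty$, and $s_j-s_\infty$ is a combination of terms $j^i\lambda^j$, with $i$ less than the multiplicity of $\lambda$ in $\chi_n$. Consequently, if $F=\sum_{j\in\mathbb Z}F_jz^j$ and $F/\chi_n$ are holomorphic on $\mathbb C^*$, then
$$\sum_jF_js_j=F(1)\,s_\infty , \tag{2}$$
with absolute convergence.

**Theorem 3 (Settling).** *Let $\sigma\ge\mu$ be admissible, let $\kappa=\|\sigma\|$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, every solution that is nonnegative on $\mathbb N$ satisfies*
$$|s_k-s_\infty|\le e^{-cn}s_\infty\qquad\text{for all }k\ge(\kappa+\varepsilon)n .$$

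The idea is to apply (2) to functions whose coefficients form a positive Gaussian bump, up to a small error. We need four lemmas. The first is a crude bound, proved in the Appendix.

**Lemma 2.** *There is $L\ge1$, depending only on $E$, such that every solution that is nonnegative on $\mathbb N$ satisfies $s_j\le e^{Ln}s_\infty$ and $|s_{-j}|\le e^{L(n+j)}s_\infty$ for all $j\ge0$.*

From now on we write $z=e^{x+iy}$ with $|y|\le\pi$. Laplacians and area integrals on $\mathbb C^*$ are taken in the coordinates $(x,y)$. For $0<\alpha<1$, let
$$Z_\alpha=\{|y|\le\alpha\}\cup\{x>-\alpha\}.$$

**Lemma 3.** *Let $\sigma$ be admissible with mass $\kappa$. Put $m_0(x)=U^\sigma(e^x)$ and $m_\alpha(x)=m_0(x+\alpha)-\kappa\alpha$. Then $m_\alpha$ is convex, has slopes in $[0,\kappa]$, and equals $\kappa x$ for $x\ge-\alpha$. There are admissible measures $\sigma_\alpha$ of mass $\kappa$, tending weakly to $\sigma$ as $\alpha\to0$, such that $U^{\sigma_\alpha}(z)\le m_\alpha(x)$ with equality on $Z_\alpha$.*

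*Proof.* By (A2), $m_0(x)$ is the maximum of $U^\sigma$ on the circle $|z|=e^x$. So $m_0$ is convex and nondecreasing, and (A1) gives the other claims on $m_\alpha$. Define
$$u_\alpha(z)=\max\{U^\sigma(ze^\xi):|\operatorname{Re}\xi|\le\alpha,\ |\operatorname{Im}\xi|\le\alpha\}-\kappa\alpha .$$
This function is upper semicontinuous and satisfies the sub-mean inequality, so it is subharmonic. It is symmetric and at most $m_\alpha(x)$. Equality holds when $|y|\le\alpha$ (take $\xi=\alpha-iy$) and when $x>-\alpha$ (take $\xi=\alpha$). By (P2), its Riesz measure $\sigma_\alpha$ is admissible with mass $\kappa$. Finally, $u_\alpha+\kappa\alpha$ decreases to $U^\sigma$ as $\alpha\downarrow0$, so $\sigma_\alpha\to\sigma$. ∎

The next lemma places logarithmic poles exactly at the zeros of $\chi_n$. A small quadratic term absorbs the errors.

**Lemma 4.** *Let $\sigma\ge\mu$ be admissible and $0<\delta<1$. There is $\alpha\in(0,1)$ with $E\cap\overline{Z_\alpha}=\emptyset$ and the following property. Put $M(x)=n\,(m_\alpha(x)+\delta x^2/2)$. For all large $n$, there is a function $\Phi$ on $\mathbb C^*$ such that*

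1. *$\Phi-\log|\chi_n|-n\delta x^2/4$ is subharmonic;*
2. *$\Phi\le M$, with equality on $Z_\alpha$.*

*Proof.* Choose compact sets $E_1,E_2\subset\Omega$ with $E\subset\operatorname{int}E_1$ and $E_1\subset\operatorname{int}E_2$. Choose $\psi,\psi_1\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $\psi=1$ near $E_2$ and $\psi_1=1$ on $\operatorname{supp}\psi$. Fix $\eta>0$ with $\eta|\Delta\psi_1|\le\delta/4$.

Write $\mu=f\sigma$ with $0\le f\le1$ and $f=0$ off $E$. Approximate $f$ in $L^1(\sigma)$ by continuous functions $f_i$ with values in $[0,1]$ and support in $E_1$. By Lemma 3, we can choose $\alpha_i\to0$ so that $\mu'_i=f_i\sigma_{\alpha_i}\to\mu$ weakly. Put
$$h=U^{\mu_n}-U^{\mu_i'},\qquad e=(\psi-1)h-\eta\psi_1,\qquad v=U^{\mu_n}+U^{\sigma_{\alpha_i}-\mu_i'}+e .$$
The measure $\sigma_{\alpha_i}-\mu_i'$ is positive. The function $e$ is smooth, with $(\psi-1)h$ read as 0 where $\psi=1$. Off $E_1$, we have $v=U^{\sigma_{\alpha_i}}+\psi h-\eta\psi_1$.

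Let $i,n\to\infty$. By (P1), $h$ and $\nabla h$ tend to 0 locally uniformly off $E_1$, where $h$ is harmonic. So eventually
$$|\Delta e|=|h\Delta\psi+2\nabla\psi\cdot\nabla h-\eta\Delta\psi_1|\le\delta/2 .$$

We claim that eventually $v\le m_{\alpha_i}$ everywhere. On $E_2$, the function $v+\eta$ is the potential of $\mu_n+\sigma_{\alpha_i}-\mu_i'$, which tends to $\sigma$. By (P1), (A2) and $|m_{\alpha_i}-m_0|\le\kappa\alpha_i$, we get $v\le m_{\alpha_i}$ on $E_2$. On $\operatorname{supp}\psi\setminus E_2$, we eventually have $\psi h\le\eta=\eta\psi_1$. Thus $v\le U^{\sigma_{\alpha_i}}\le m_{\alpha_i}$ off $E_2$, which proves the claim.

Fix $i$ so large that these inequalities hold for all large $n$ and that $\overline{Z_{\alpha_i}}$ misses $\operatorname{supp}\psi_1$. Then $v=m_{\alpha_i}$ on $Z_{\alpha_i}$. Since $nU^{\mu_n}=\log|\chi_n|$, the choices $\alpha=\alpha_i$ and $\Phi=n(v+\delta x^2/2)$ have the required properties. ∎

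We keep $\delta,\alpha,M,\Phi$ as in Lemma 4. Below, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, on the indices, or on the solution. For $j\in\mathbb Z$, define
$$W_j=\min_{x\in\mathbb R}e^{M(x)-jx},$$
and let $x_j$ be the minimizer. Testing $x=0$, $x=j/(\delta n)$ and $x=(j-\kappa n)/(\delta n)$ gives
$$W_j\le1,\qquad W_j\le e^{-j^2/(2\delta n)}\ \ (j\le0),\qquad W_j\le e^{-(j-\kappa n)^2/(2\delta n)}\ \ (j\ge\kappa n). \tag{3}$$
In particular, $\sum_jW_j\le Cn$.

We use Hörmander's theorem in the following form. If $\phi-2x^2$ is subharmonic on $\mathbb C^*$ and $\iint|f|^2e^{-\phi}<\infty$, then $\frac12(\partial_x+i\partial_y)g=f$ has a solution with
$$\iint|g|^2e^{-\phi}\le\iint|f|^2e^{-\phi}.$$
This is [7, Theorem 2.2.1′] on the domain $\mathbb C^*$, applied to the unknown $g/z$ with the lower bound $\partial_z\partial_{\bar z}\phi\ge|z|^{-2}$.

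**Lemma 5.** *Let $S$ be one of the sets $S_1=\{|y|\ge\alpha/2\}$ and $S_2=\{x\le-\alpha/2\}$, and let $n$ be large. Let $H$ be holomorphic on $\mathbb C^*$, with $\|H\|_S^2:=\iint_S|H|^2e^{-2M}<\infty$. Then there is $G=\sum_jG_jz^j$, holomorphic on $\mathbb C^*$, such that $(H-G)/\chi_n$ is holomorphic on $\mathbb C^*$ and*
$$|G_j|\le C\sqrt n\,\|H\|_S\,W_j\qquad(j\in\mathbb Z).$$

*Proof.* Take a fixed smooth cutoff $\beta$ supported in $S$. For $S_1$, it is a function of $y$ equal to 1 on $\{|y|\ge\alpha\}$. For $S_2$, it is a function of $x$ equal to 1 on $\{x\le-\alpha\}$. In both cases $\beta=1$ near $E$, and $\nabla\beta$ vanishes outside $S\cap Z_\alpha$, on which $\Phi=M$.

For $n\delta\ge4$, Hörmander's theorem applies to $\phi=2\Phi$. It gives $g$ such that $G=\beta H-g$ is holomorphic and $\iint|g|^2e^{-2\Phi}\le C\|H\|_S^2$. Near a zero of $\chi_n$, the function $g=H-G$ is holomorphic and $\Phi-\log|\chi_n|$ is bounded above. So $g/\chi_n$ is locally square integrable, hence holomorphic. Since $\Phi\le M$, we also have $\iint|G|^2e^{-2M}\le C\|H\|_S^2$.

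For every $x$, we have $G_j=\frac1{2\pi}\int Gz^{-j}\,dy$. On $[x_j,x_j+1/n]$, the slope of $M(x)-jx$ is at most $n\kappa+\delta$, so $e^{M(x)-jx}\le e^{\kappa+1}W_j$ there. Average the formula for $G_j$ over this interval and apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.* Choose $\delta\in(0,1)$ with $17L\sqrt\delta\le\varepsilon$, and put $D=\lceil8L\sqrt\delta\,n\rceil$. Shift the indices so that $s_j\ge0$ for $j\ge-D$. For real $t$ with $|t|\ge D$,
$$L(n+|t|)-\frac{t^2}{2\delta n}\le-|t| .$$
Together with Lemma 2 and (3), this gives
$$\sum_{j<-D}W_j|s_j|\le s_\infty,\qquad\sum_{j>\kappa n+D}W_js_j\le s_\infty . \tag{4}$$
In particular, $\Sigma=\sum_jW_j|s_j|$ is finite.

*Step 1: Gaussian test functions.* Fix an integer $t\in[-D,\kappa n+D]$. Define
$$\Theta(z)=\sum_j\Gamma_jz^j,\qquad\Gamma_j=W_t\exp\Big(-(j-t)x_t-\frac{(j-t)^2}{\delta n}\Big).$$
Strong convexity of $M$ gives
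$$M(x)-tx\ge\log W_t+\frac{\delta n}2(x-x_t)^2 . \tag{5}$$
Subtracting $(j-t)x$ and minimizing over $x$ shows that $0<\Gamma_j\le W_j$. With $\xi=x-x_t+iy$, Poisson summation yields
$$\Theta(z)=W_tz^t\sqrt{\pi\delta n}\,\sum_{l\in\mathbb Z}e^{\delta n(\xi+2\pi il)^2/4}.$$
By (5), it follows that
$$|\Theta(z)|\le C\sqrt n\,\exp\Big(M(x)-\frac{\delta n}4\big((x-x_t)^2+y^2\big)\Big).$$
Hence $\|\Theta\|_{S_1}\le e^{-cn}$ for large $n$. Lemma 5 provides $G$ with $|G_j|\le e^{-cn}W_j$ such that (2) applies to $\Theta-G$. Thus
$$\Big|\sum_j\Gamma_js_j\Big|\le e^{-cn}\Sigma+Cn\,s_\infty .$$

*Step 2: a weighted bound.* The terms $\Gamma_js_j$ with $j\ge-D$ are nonnegative, and $\Gamma_t=W_t$. The terms with $j<-D$ are controlled by (4). Therefore
$$W_ts_t\le e^{-cn}\Sigma+Cn\,s_\infty .$$
Summing over the $O(n)$ values of $t$ and using (4), we get $\Sigma\le Cne^{-cn}\Sigma+Cn^2s_\infty$. For large $n$, this gives
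$$\Sigma\le Cn^2s_\infty .$$

*Step 3: conclusion.* Let $k=\lceil\kappa n\rceil+D$. For $x\le0$ we have $M(x)\ge\kappa nx$, so $|z^k|e^{-M}\le e^{Dx}$. Thus $\|z^k\|_{S_2}\le Ce^{-\alpha D/2}\le e^{-cn}$. Lemma 5 provides a new $G$ with $|G_j|\le e^{-cn}W_j$ such that (2) applies to $z^k-G$. Hence
$$|s_k-s_\infty|=\Big|\sum_jG_j(s_j-s_\infty)\Big|\le Cn^2e^{-cn}s_\infty .$$
In the original indexing, this date is $k+D$, which is at most $(\kappa+\varepsilon)n$ for large $n$. For later dates, apply the same bound to the forward shifts of $s$. Decreasing $c$ ends the proof. ∎

### 4.3 Proof of Theorem 2

Write $\ell_n=\ell(f_{A_n})$. We first show that $\mathbf K(A_n)\ge\ell_n-1$. For $1\le N<\ell_n$, consider the problem (1). Its sequence $\nu$ is a nonconstant solution. If ${\rm R}^s_\nu$ were empty, $\nu_\infty-\nu$ would be nonnegative on $\mathbb N$ with limit 0, hence zero by Lemma 2. So ${\rm R}^s_\nu\neq\emptyset$, and (1) gives $\mathbf K^s_\nu\ge N$.

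Next, let $\sigma\ge\mu$ be admissible, let $\varepsilon>0$, and let $n$ be large. Take a ratio problem with ${\rm R}^s_\nu\ne\emptyset$. Put $k=\mathbf K^s_\nu$ and choose $x\in X^{\rm in}$ with $\varphi(A_n^kx)=\nu_{\rm opt}$. The solution
$$s_j=(\nu_{\rm opt}\,q-p)^\intercal A_n^jx$$
is nonnegative on $\mathbb N$ and vanishes at $k$. If $k\ge(\|\sigma\|+\varepsilon)n$, Theorem 3 gives $s_\infty=0$, and Lemma 2 gives $s=0$. Then $\nu$ is constant, a contradiction. Hence $\limsup\mathbf K(A_n)/n\le\kappa(\mu)$.

Finally, apply Lemma 1 to Leslie multiples of $(z-1)\chi_n$ of least degree, along a subsequence realizing $\liminf\ell_n/n$. A weak limit of their scaled zero measures is admissible and dominates $\mu$. So $\liminf\ell_n/n\ge\kappa(\mu)$. Together with Theorem 1, these three inequalities prove the theorem. ∎

## 5 The Cost of an Eigenvalue

### 5.1 Explicit values

Let $\mathcal P_\lambda(y)=(1-|\lambda|^2)/|e^{iy}-\lambda|^2$ be the Poisson kernel. For $\lambda=\rho e^{\pm i\theta}\in\Omega$ with $0<\theta\le\pi$, define
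$$\kappa_0(\lambda)=\begin{cases}\dfrac{\pi}{2\theta}\,\dfrac{1+\rho^{\pi/\theta}}{1-\rho^{\pi/\theta}}&\text{if }\theta\le\pi/2,\\[3mm] \max_y\frac12\big(\mathcal P_\lambda(y)+\mathcal P_{\bar\lambda}(y)\big)&\text{if }\theta\ge\pi/2.\end{cases}$$
Both expressions equal $(1+\rho^2)/(1-\rho^2)$ at $\theta=\pi/2$, so $\kappa_0$ is continuous on $\Omega$.

**Theorem 4.** *Let $\mu$ be a finite symmetric positive measure with compact support in $\Omega$.*

1. *We have $\kappa(\mu)\le\int\kappa_0\,d\mu$.*
2. *Equality holds if $\mu$ is carried by two rays $\arg z=\pm\theta$ with $0<\theta\le\pi/2$.*
3. *If $\mu$ is carried by $\{\operatorname{Re}z\le0\}$, then $\kappa(\mu)=\max_y\int\mathcal P_\lambda(y)\,d\mu(\lambda)$.*

The lower bound in the second statement rests on a weighted form of Obrechkoff's inequality. Fix $0<\theta\le\pi/2$ and put $\gamma=\pi/\theta$. For $z=re^{iy}$ with $0<r<1$ and $|y|\le\pi$, set
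$$a=-\gamma\log r,\qquad\eta=\max\{2\pi-\gamma|y|,0\},\qquad w(z)=\frac{\eta\sinh a+a\sin\eta}{\cosh a+\cos\eta}.$$
We have $w\ge0$, because $\sinh a\ge a$ and $\eta\ge|\sin\eta|$.

**Proposition 1.** *Every admissible measure $\sigma$ satisfies $\int_{0<|z|<1}w\,d\sigma\le2\theta\|\sigma\|$.*

As $r\to0$, $w$ tends to $\eta$. The inequality with $\eta$ in place of $w$ is the one proved in [5], which uses (A2) only.

*Proof.* We have $w=\operatorname{Im}(\xi\tanh(\xi/2))$ with $\xi=a+i\eta$. So $w$ is continuous on $\mathbb D\setminus\{0\}$ and harmonic off the rays $y=0,\pm2\theta$. The derivative $\partial_\eta w$ takes the same value $(\sinh a+a)/(\cosh a+1)$ at $\eta=0$ and at $\eta=2\pi$. Let $g(r)$ be $\gamma$ times this value. It is positive and bounded, and on $\mathbb D\setminus\{0\}$,
$$\Delta w=\int_0^1\big(\delta_{re^{2i\theta}}+\delta_{re^{-2i\theta}}-2\delta_r\big)\,g(r)\frac{dr}r .$$
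Define
$$J(z)=\int_0^1\big(2\log|r-z|-\log|re^{2i\theta}-z|-\log|re^{-2i\theta}-z|\big)\,g(r)\frac{dr}r .$$
Rescaling $r$ by $|z|$ shows that the integral of the absolute value is bounded uniformly in $z$. Also $J(0)=0$.

The function $H=J+2\pi w$ is harmonic on $\mathbb D\setminus\{0\}$ and bounded near 0, so it extends harmonically to $\mathbb D$. The means of $J$ on circles centered at 0 vanish. The means of $w$ tend, as $r\to0$, to the mean of $\eta$, which is $2\theta$. Hence $H(0)=4\pi\theta$. Setting $w(0)=2\theta$ keeps $H=J+2\pi w$ valid at 0.

For $0<t<1$, the image $\sigma^t$ of $\sigma$ under $z\mapsto tz$ is admissible. By (A1), its moments $\int z^k\,d\sigma^t$ vanish for $k\ge1$, so $\int H\,d\sigma^t=\|\sigma\|H(0)$. By Fubini's theorem and (A2), $\int J\,d\sigma^t\ge0$. Therefore $\int w\,d\sigma^t\le2\theta\|\sigma\|$. Fatou's lemma concludes as $t\to1$. ∎

*Proof of Theorem 4.* We begin with statement 3. Let $\kappa$ be the stated maximum, and let $b_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$. Define
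$$u(z)=\int\log|b_\lambda(z)|\,d\mu(\lambda)\ \ (|z|\le1),\qquad u(z)=\kappa\log|z|\ \ (|z|\ge1).$$
The inner radial derivative of $u$ at $e^{iy}$ is $\int\mathcal P_\lambda(y)\,d\mu\le\kappa$. So $u$ is subharmonic, and its Riesz measure dominates $\mu$.

For $z=re^{iy}\in\mathbb D$ and $\lambda=\rho e^{i\theta}$, we have $-\log|b_\lambda(z)|=\Psi(\cos(y-\theta))$, where
$$\Psi(t)=-\frac12\log\Big(1-\frac{(1-r^2)(1-\rho^2)}{1+r^2\rho^2-2r\rho t}\Big)$$
is nondecreasing and convex on $[-1,1]$. Since $\cos\theta\le0$,
$$\Psi(\cos(y-\theta))+\Psi(\cos(y+\theta))\ge2\Psi(\cos y\cos\theta)\ge2\Psi(\cos\theta).$$
By symmetry of $\mu$, this gives $u(z)\le u(|z|)$. So $\kappa(\mu)\le\kappa$ by (P2). Conversely, let $\sigma\ge\mu$ be admissible. The function $z\mapsto\mathcal P_z(y)$ is positive and harmonic on $\mathbb D$, so $\int\mathcal P_z(y)\,d\sigma^t(z)=\|\sigma\|$. Fatou's lemma gives $\kappa\le\|\sigma\|$.

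We turn to statement 1. For $\lambda=\rho e^{\pm i\theta}$ with $\theta\le\pi/2$, put $\gamma=\pi/\theta$ and $b(\xi)=(\xi+\rho^\gamma)/(1+\rho^\gamma\xi)$. Define
$$u_\lambda(z)=\begin{cases}\frac12\log|b(z^\gamma)|&\text{if }|z|\le1,\ |\arg z|\le2\theta,\\ \frac12\log b(|z|^\gamma)&\text{if }|z|\le1,\ |\arg z|\ge2\theta,\\ \kappa_0(\lambda)\log|z|&\text{if }|z|\ge1.\end{cases}$$
We have $|b(\xi)|\le b(|\xi|)$ on $\overline{\mathbb D}$. This gives $u_\lambda(z)\le u_\lambda(|z|)$. By the three circles theorem, it also shows that the second piece is subharmonic.

The first two pieces match to first order on the rays $\arg z=\pm2\theta$, where $z^\gamma>0$. On the unit circle, the inner radial derivative is at most $\frac\gamma2\max_{|\xi|=1}|b'(\xi)|=\kappa_0(\lambda)$. The function is continuous at 0. Thus $u_\lambda$ is subharmonic on $\mathbb C$. Its Riesz measure is admissible, has mass $\kappa_0(\lambda)$, and has atoms of mass $\frac12$ at $\lambda$ and $\bar\lambda$.

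Integrate these measures against the restriction of $\mu$ to $\{\operatorname{Re}z>0\}$. Then add the measure built in statement 3 for the rest of $\mu$. The sum is admissible, dominates $\mu$, and has mass at most $\int\kappa_0\,d\mu$.

For statement 2, on the rays $\arg z=\pm\theta$ we have $\eta=\pi$, so $w=\pi\coth(a/2)=2\theta\kappa_0$. Since $w\ge0$, Proposition 1 gives $\int\kappa_0\,d\mu\le\|\sigma\|$ for every admissible $\sigma\ge\mu$. ∎

### 5.2 Consequences

**Corollary 1.** *Let $E\subset\Omega$ be nonempty, compact and symmetric. Consider the real matrices with $f_A=(z-1)\prod_{j=1}^n(z-\lambda_j)$ and all $\lambda_j\in E$. Uniformly over these matrices,*
$$\tau(A)\le\mathbf K(A)\le\sum_{j=1}^n\kappa_0(\lambda_j)+o(n).$$
*As $n\to\infty$ through even integers, the suprema of $\tau(A)$ and of $\mathbf K(A)$ are both $(\max_E\kappa_0+o(1))\,n$.*

*Proof.* The first inequality was shown in Section 4.3. If the second failed, a sequence of counterexamples would have a subsequence satisfying Assumption 1. This would contradict Theorems 2 and 4, because $\kappa_0$ is continuous. For sharpness, take $\chi_n=((z-\lambda)(z-\bar\lambda))^{n/2}$, where $\lambda$ maximizes $\kappa_0$ on $E$, and use statements 2 and 3 of Theorem 4. ∎

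**Example 1.** Give the pair $\frac12e^{\pm i\pi/3}$ of Section 3 multiplicity $n/2$ in the minimal polynomial. The latest peak then occurs at date $(\frac{27}{14}+o(1))n$. For the pair $\frac12e^{\pm i\pi/6}$, which has the same damping, the date is $(\frac{65}{21}+o(1))n$.

In general, $\pi/\theta$ and $\rho^{\pi/\theta}$ are the textbook peak time and overshoot of a second-order step response with poles $\log\rho\pm i\theta$. So, for $\theta\le\pi/2$, each copy of the pair delays the worst peak asymptotically by
$$\text{peak time}\times\frac{1+\text{overshoot}}{1-\text{overshoot}} .$$

We finish with the analogue of [4] for Leslie matrices.

**Corollary 2.** *A probability measure is the weak limit of the normalized eigenvalue counting measures of Leslie matrices with Perron root 1 and orders tending to infinity if and only if it is admissible.*

*Proof.* Necessity is Lemma 1. For sufficiency, the set of such limits is weakly closed, so we may replace $\sigma$ by the measure $\sigma_\alpha$ of Lemma 3. This measure is carried by $\mathbb D$. Its potential is radial near $(0,1)$, so it gives no mass to $(0,1)$.

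Removing the atom at 0 preserves admissibility. The atom can be restored by multiplying Leslie polynomials by powers of $z$, and $\delta_0$ itself is obtained from $z^{N-1}(z-1)$. So we may assume that $\sigma(\Omega)=1$.

Given $\varepsilon\in(0,1)$, choose a symmetric compact set $E\subset\Omega$ with $t=\sigma(E)>1-\varepsilon$. Then $\mu=\sigma|_E/t$ satisfies $\kappa(\mu)\le1/t$. Choose real polynomials $\chi_n$ of even degrees, with zeros in $E$, such that $\mu_n\to\mu$. Theorem 2, applied to companion matrices, gives Leslie multiples of $(z-1)\chi_n$ of degree at most $(1/t+o(1))n$. Any weak limit of their normalized zero measures dominates $\sigma|_E$, so it is within $2\varepsilon$ of $\sigma$ in total variation. Let $\varepsilon\to0$. ∎

## 6 A Technical Summary

For a matrix with eigenvalue 1, a horizon common to all ratio problems is the same thing as a Leslie polynomial annihilating the matrix (Theorem 1). In that case, the function $\sup_k\varphi(A^kx)$, from which [1] builds its converse $\mathcal{KL}_{\rm gen}$ bound, is a maximum of $\ell(f_A)$ terms along the orbits of the problem.

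Under Assumption 1, the best horizon and the latest peak date are both $(\kappa(\mu)+o(1))n$ (Theorem 2). The lower bound comes from the zeros of Leslie polynomials (Lemma 1). The upper bound comes from the settling of nonnegative solutions (Theorem 3). Each eigenvalue costs at most $\kappa_0(\lambda)$ asymptotically, and a repeated pair attains this cost (Theorem 4).

The limit law is proved without a rate of convergence. It does not cover spectra that approach the segment $[0,1]$ or the unit circle as $n$ grows.

## Appendix: proof of Lemma 2

Let $\rho_0=\min_E|z|>0$. Since $E$ is compact and misses $[0,1)$, there is $l_0$ such that each $\lambda\in E$ has an exponent $1\le l(\lambda)\le l_0$ with $\operatorname{Re}\lambda^{l(\lambda)}\le0$. Form the classical multiplier
$$\Pi(z)=\prod_{\chi_n(\lambda)=0}\big(z^{l(\lambda)}-\lambda^{l(\lambda)}\big)\big(z^{l(\lambda)}-\bar\lambda^{l(\lambda)}\big).$$
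It has nonnegative coefficients and is divisible by $\chi_n$. Moreover, $\Pi(0)\ge\rho_0^{2l_0n}$ and $\Pi(1)\le4^n$. For $j\ge0$, identity (2) applied to $z^j\Pi$ gives $\Pi(0)s_j\le\Pi(1)s_\infty$. This is the first bound.

For the second bound, put $e_i=s_{n-1-i}-s_\infty$ and $B=\max_{0\le i<n}|e_i|$. The first bound gives $B\le e^{Cn}s_\infty$, with $C$ depending only on $E$. By the recurrence, $\chi_n(z)\sum_{i\ge0}e_iz^i$ is a polynomial of degree less than $n$, whose coefficients are at most $2^nB$ in modulus. On the circle $|z|=\rho_0/2$, we have $|\chi_n|\ge(\rho_0/2)^n$. Cauchy's estimate gives
$$|e_i|\le n\,2^nB\,(2/\rho_0)^{n+i}.$$
Taking $i=n-1+j$ and enlarging $L$ completes the proof. ∎
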